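# Stability and Alternating Regret for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating regret charges a learner twice for each loss, once before and once after it reacts. The minimax value is known for the experts problem and for bounded convex losses in a fixed dimension, but the dimension-free rate for smooth convex losses has been open. We show that on the Euclidean ball this rate is $\Theta(T^{1/3})$. The best previous upper bound was $\tilde O(T^{2/5})$ and also required self-concordance. Our algorithm uses one gradient per round, and our lower bound applies to every algorithm, even for squared losses. We also prove that on every convex domain, optimal alternating regret for linear losses can be combined with steps of length at most $\sigma$, at an optimal additive price of order $1/\sigma$. Hence smooth losses are never harder than linear ones by more than a constant factor and an additive $O(T^{1/3})$. Finally, we obtain tight rates for Hölder gradients, for the simplex, and for smooth strongly convex losses. In the last case alternating regret stays bounded as $T$ grows and is logarithmic in the condition number.

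## 1 Introduction

Letting two players update in turn is a standard way to speed up the computation of equilibria. Each move of the opponent then meets two consecutive moves of the learner. The resulting performance measure, *alternating regret*, can be far below the usual $\sqrt T$ even against an adversary. It is $\Theta(\log d)$ for $d$ experts and $\Theta(d\log(1+T/d))$ for bounded convex losses in dimension $d$ [8, 10].

These results leave out a basic setting of online convex optimization, in which the losses are smooth and the dimension is large. A bound of order $d\log T$ is worse than $\sqrt T$ as soon as $d>\sqrt T$. On a Euclidean ball of arbitrary dimension, the best known bound for smooth losses is $\tilde O(T^{2/5})$, and it assumes self-concordance as well [5]. Without that assumption we know of nothing better than $O(\sqrt T)$. Nor do we know of a lower bound that excludes the logarithmic rate available for linear losses [3].

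The difficulty is that alternation and curvature pull in opposite directions. The learner profits from alternation only by moving after it sees a loss, and curvature charges it for each move. We therefore ask how small alternating regret can be when the steps must be short.

We answer this question on every compact convex domain. For linear losses, limiting the steps to length $\sigma$ changes the minimax value only by a constant factor and the cost of crossing the domain at that speed. It follows that smoothness costs at most an additive $O(T^{1/3})$, whatever the domain and its dimension. We then give an adversary that forces this cost.

For $G$-Lipschitz, $\beta$-smooth convex losses on a high-dimensional ball of radius $R$, the minimax alternating regret turns out to be

$$
\Theta\Big(GR\,\min\big\{\sqrt T,\ 1+(\beta RT/G)^{1/3}\big\}\Big).
$$

A closed-form update attains it. On a large simplex the rate is $\Theta(T^{1/3}\log^{2/3}d)$, in contrast to $\Theta(\log d)$ for linear losses. If the losses on the ball are also $\alpha$-strongly convex, the worst-case rate is $\Theta\big((G^2/\alpha)(1+\log\min\{\beta/\alpha,T\})\big)$.

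Sections 2 and 3 give definitions, and Section 4 discusses earlier work. Section 5 connects stability to alternating regret. Section 6 presents the explicit algorithm and the adversary, which Section 7 applies to particular domains. Section 8 treats strong convexity, and Section 9 concludes.

## 2 Bregman Divergences and Smoothness

Throughout, $K\subset\mathbb R^d$ is compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. The norm is Euclidean unless we say otherwise. The Euclidean projection onto $K$ is $\Pi$. The Bregman divergence of a differentiable convex function $f$ is

$$
B_f(w,x)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle .
$$

**Definition.** Let $G>0$, $\beta\ge0$ and $\nu\in(0,1]$. The class $\mathcal F(G,\beta,\nu)$ consists of the differentiable convex functions such that, for all $w,x\in K$,

$$
\|\nabla f(x)\|_*\le G,\qquad \|\nabla f(w)-\nabla f(x)\|_*\le\beta\|w-x\|^\nu .
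$$

When $\nu=1$ we call them $\beta$-smooth. A function is $\alpha$-strongly convex if $B_f(w,x)\ge\frac\alpha2\|w-x\|^2$ on $K$.

Integrating the gradient along a segment shows that each $f\in\mathcal F(G,\beta,\nu)$ satisfies

$$
0\le B_f(w,x)\le\min\Big\{2G\|w-x\|,\ \frac{\beta}{1+\nu}\|w-x\|^{1+\nu}\Big\}.\tag{1}
$$

## 3 Setup

The player first chooses $x_1\in K$. Then, for $t=1,\dots,T$:

- The adversary, having seen $x_t$, reveals a loss $f_t$.
- The player chooses $x_{t+1}\in K$.
- The player pays $f_t(x_t)+f_t(x_{t+1})$.

The **alternating regret** is

$$
\mathcal{AR}(T)=\max_{u\in K}\sum_{t=1}^T\big[f_t(x_t)+f_t(x_{t+1})-2f_t(u)\big].
$$

It is the sum of the ordinary regret and the *forward regret* [7], which evaluates $f_t$ at $x_{t+1}$. If two players take turns and each has alternating regret at most $A$, the uniform distribution on the visited pairs is an $O((A+GD)/T)$-approximate coarse correlated equilibrium [5].

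We work with deterministic algorithms. Our lower bounds also hold in expectation for randomized algorithms against an oblivious adversary. Indeed, by Jensen's inequality, replacing each play by its mean gives a deterministic algorithm that does no worse on any fixed sequence.

## 4 Related Work

Bailey, Gidel and Piliouras [2] showed that unconstrained gradient descent has bounded alternating regret for linear losses. We use their telescoping identity in the proof of Theorem 2. Wibisono, Tao and Piliouras [9] obtained $O(T^{1/3})$ regret for alternating mirror descent in constrained bilinear games, and Nan and Kroer [6] have since given logarithmic bounds for these dynamics.

Cevher et al. [3] studied the adversarial problem. For linear losses they proved $\tilde O(T^{1/3})$ on the simplex and $O(\log T)$ on the ball. Hait, Li, Luo and Zhang [5] considered convex losses, and their work is the closest to ours. On the ball they obtained dimension-free bounds of $\tilde O(T^{2/5})$ for smooth self-concordant losses and $\tilde O(T^{1/3})$ for quadratics. Their lower bounds concern particular algorithms. We improve the first bound, remove its self-concordance assumption, and show that the exponent in the second is optimal.

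Tao and Zheng [8] and Zhang [10] found the minimax rates for experts and for bounded convex losses. The second class has no uniform bound on gradients or curvature, so its lower bound does not apply here. The idea of correcting Hedge so that its higher-order errors cancel comes from these two papers. Lemma 5 is a version of that idea for general potentials, and its $O(\log d)$ consequence for linear losses is theirs. The proof uses a separately concave potential, in the manner of Burkholder's method [4].

Saha, Jain and Tewari [7] introduced forward regret and bounded its difference from regret by the total movement. They also showed that batching makes any no-regret algorithm stable. Batching does not serve our purpose. In a round without movement the two charges coincide, so the benefit of alternation is lost. Theorem 2 uses a different construction.

## 5 Three quantities for alternating play

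We use the following quantities.

- **Stability.** An algorithm is $\sigma$-stable if $\|x_{t+1}-x_t\|\le\sigma$ for all $t$ and all loss sequences.
- **Linearized alternating regret.** With $g_t=\nabla f_t(x_t)$, this is
$$\mathcal{LR}(T,u)=\sum_{t=1}^T\langle g_t,\ x_t+x_{t+1}-2u\rangle .$$
- **Minimax value.** $V_{\beta,\nu}(T)$ is the infimum over algorithms of the worst-case $\mathcal{AR}(T)$ for losses in $\mathcal F(G,\beta,\nu)$. We write $V_\beta=V_{\beta,1}$. We write $V_{\rm lin}$ for the value when the losses are linear with gradients of dual norm at most $G$.

Two elementary bounds will be useful:

$$
V_{\beta,\nu}(T)\ge V_{\rm lin}(T)\ge GD/2,\qquad V_{\rm lin}(2T)\le 2V_{\rm lin}(T)+GD\le4V_{\rm lin}(T).\tag{2}
$$

For the first, some point of $K$ is at distance at least $D/2$ from $x_1$. Hence some admissible linear loss exceeds its minimum by at least $GD/2$ at $x_1$. The adversary plays it once and then plays zero. For the second, restart the algorithm after $T$ rounds. This changes one charge by at most $GD$.

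### 5.1 Connections between the three quantities

**Theorem 1.** *In any norm, if the losses lie in $\mathcal F(G,\beta,\nu)$, every $\sigma$-stable algorithm satisfies*

$$
\mathcal{AR}(T)\le\max_{u\in K}\mathcal{LR}(T,u)+T\min\Big\{2G\sigma,\ \frac{\beta\sigma^{1+\nu}}{1+\nu}\Big\}.
$$

*Proof.* Expanding $f_t(x_{t+1})$ and $f_t(u)$ around $x_t$ gives the identity

$$
f_t(x_t)+f_t(x_{t+1})-2f_t(u)=\langle g_t,x_t+x_{t+1}-2u\rangle+B_{f_t}(x_{t+1},x_t)-2B_{f_t}(u,x_t).\tag{3}
$$

Sum over $t$ and apply (1). ∎

To use Theorem 1 we need an algorithm for linear losses that takes short steps. The next theorem provides one on every domain. It allows decreasing step sizes, which we need in Section 8.

**Theorem 2.** *Let $\eta_1\ge\dots\ge\eta_T>0$ and $\rho_t=3G\eta_t$, with the conventions $\rho_0=0$ and $1/\eta_0=0$. There is an algorithm playing in $K$ such that, for all $g_1,\dots,g_T$ of Euclidean norm at most $G$ and all $u\in K$,*

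$$
\|x_{t+1}-x_t\|\le\rho_{t-1}+2\rho_t\quad\text{for every }t,
$$

$$
\mathcal{LR}(T,u)\le4V_{\rm lin}(2T)+\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\big(\|u-x_t\|+\rho_{t-1}\big)^2 .
$$

*Proof.* We couple an optimal player for linear losses, at a point $p\in K$, to a slow unconstrained point $z$. The coupling produces a gain unless their difference $p-z$ simply changes sign at each step. To remove that oscillation, we let a copy of the pair play one extra round with zero loss, and average the copy with the original. The opposite signs then cancel.

**Value functions.** For $\theta\in\mathbb R^d$ and $p\in K$ define

$$
W_0(\theta,p)=2\max_{u\in K}\langle\theta,u\rangle,\qquad
W_{k+1}(\theta,p)=\max_{\|h\|\le4G}\ \min_{p'\in K}\big[\langle h,p+p'\rangle+W_k(\theta-h,p')\big].
$$

By induction, each $W_k$ is continuous and jointly convex, because partial minimization and maximization preserve convexity. Taking $h=0$ gives $W_1\ge W_0$, and the recursion then gives $W_{k+1}\ge W_k$. By backward induction, $\min_pW_k(0,p)$ is the minimax value of $k$ rounds with linear losses of norm at most $4G$. By scaling, it equals $4V_{\rm lin}(k)$.

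A *state* is a triple $S=(\theta,p,z)\in\mathbb R^d\times K\times\mathbb R^d$. Its *discrepancy* is $e=p-z$. For $u\in K$ and $\eta>0$ put

$$
E_k(S)=W_k(\theta,p)-2\langle\theta,u\rangle+\frac{\|z-u\|^2}{\eta}.
$$

This is nonnegative, convex in $S$, and nondecreasing in $k$.

**Lemma 3.** *Let $k\ge1$, $\rho=3G\eta$ and $\|g\|\le G$. For each state $S$ there is a state $S'=(\theta',p',z')$ with $\|z'-z\|\le\rho$ such that, for all $u\in K$,*

$$
\langle g,p+p'-2u\rangle+E_{k-1}(S')+3G\|e+e'\|\le E_k(S).
$$

*Proof of Lemma 3.* For $q\in K$, let $v(q)$ be the projection of $(p+q-2z)/\rho$ onto the unit ball, and let $h(q)=g+3Gv(q)$. Define

$$
\Gamma(q)=\operatorname*{argmin}_{w\in K}\big[\langle h(q),w\rangle+W_{k-1}(\theta-h(q),w)\big].
$$

The objective is continuous in $(q,w)$ and convex in $w$. So $\Gamma$ has a closed graph and nonempty convex values in the compact convex set $K$. Kakutani's fixed point theorem gives $p'\in\Gamma(p')$. Set

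$$
v=v(p'),\qquad h=h(p'),\qquad\theta'=\theta-h,\qquad z'=z+\rho v .
$$

Since $\|h\|\le4G$, the recursion for $W_k$ gives

$$
W_k(\theta,p)-2\langle\theta,u\rangle\ge\langle h,p+p'-2u\rangle+W_{k-1}(\theta',p')-2\langle\theta',u\rangle .
$$

Also,

$$
\frac{\|z-u\|^2}{\eta}=\frac{\|z'-u\|^2}{\eta}-3G\langle v,z+z'-2u\rangle .
$$

Adding these yields $E_k(S)\ge\langle g,p+p'-2u\rangle+E_{k-1}(S')+3G\langle v,e+e'\rangle$.

Finally, $e+e'=p+p'-2z-\rho v$. By the definition of $v$, either this vector is zero, or $\|v\|=1$ and it is a positive multiple of $v$. In both cases $\langle v,e+e'\rangle=\|e+e'\|$. ∎

**The algorithm.** Choose $x_1$ to minimize $W_{2T}(0,\cdot)$, and set $S_1=(0,x_1,x_1)$. In round $t$, let $k=2(T-t+1)$ and $\eta=\eta_t$. Apply Lemma 3 to $S_t=(\theta_t,p_t,z_t)$ and $g_t$ to obtain $S'$.

- *Case 1: $\|e'\|\le\rho_t$.* Set $S_{t+1}=S'$ and play $x_{t+1}=p'$.
- *Case 2: $\|e'\|>\rho_t$.* Apply Lemma 3 to $S'$, with index $k-1$ and $g=0$, to obtain $S''$. Let $\bar S=(\bar\theta,\bar p,\bar z)=(S'+S'')/2$. Set $S_{t+1}=(\bar\theta,\bar p,\Pi\bar z)$ and play $x_{t+1}=\Pi\bar z$.

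None of these choices depends on $u$. In both cases $x_{t+1}\in K$ and $\|x_{t+1}-z_{t+1}\|\le\rho_t$.

**Stability.** In Case 1,

$$
\|x_{t+1}-x_t\|\le\|p'-z'\|+\|z'-z_t\|+\|z_t-x_t\|\le2\rho_t+\rho_{t-1}.
$$

In Case 2 we have $\|\bar z-z'\|\le\rho_t/2$, so $\|x_{t+1}-x_t\|\le\|\bar z-x_t\|\le\frac32\rho_t+\rho_{t-1}$.

**Regret.** Define the nonnegative potential

$$
\Psi_k(S,x)=E_k(S)+2G\|p-z\|+G\|x-p\| .
$$

We claim that, with $\eta=\eta_t$ on both sides,

$$
\langle g_t,x_t+x_{t+1}-2u\rangle+\Psi_{k-2}(S_{t+1},x_{t+1})\le\Psi_k(S_t,x_t).\tag{4}
$$

We have $3G\|e_t+e'\|\ge2G(\|e'\|-\|e_t\|)$ and $\langle g_t,x_t-p_t\rangle\le G\|x_t-p_t\|$. Lemma 3 therefore gives

$$
\langle g_t,x_t+p'-2u\rangle+E_{k-1}(S')+2G\|e'\|\le\Psi_k(S_t,x_t).\tag{5}
$$

In Case 1 this implies (4), because $E_{k-2}\le E_{k-1}$ and $x_{t+1}=p'$.

In Case 2 the discrepancy of $\bar S$ is $\bar e=(e'+e'')/2$. Convexity, monotonicity in $k$, and the second use of Lemma 3 give

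$$
E_{k-2}(\bar S)\le\tfrac12E_{k-1}(S')+\tfrac12E_{k-2}(S'')\le E_{k-1}(S')-3G\|\bar e\| .
$$

Projecting $\bar z$ onto $K$ does not increase its distance to $u$, to $\bar p$ or to $p'$. Consequently

$$
\Psi_{k-2}(S_{t+1},x_{t+1})\le E_{k-2}(\bar S)+3G\|\bar e\|\le E_{k-1}(S'),
$$

and, since $\|e'\|>\rho_t$,

$$
\langle g_t,x_{t+1}-p'\rangle\le G\|\bar z-p'\|\le G\big(\|e'\|+\rho_t/2\big)\le2G\|e'\| .
$$

Substituting these two bounds into (5) proves (4).

The initial potential is $4V_{\rm lin}(2T)+\|x_1-u\|^2/\eta_1$. For $t\ge2$, replacing $\eta_{t-1}$ by $\eta_t$ raises the potential by $(1/\eta_t-1/\eta_{t-1})\|z_t-u\|^2$. Moreover, $\|z_t-u\|\le\|x_t-u\|+\rho_{t-1}$. Summing (4) over $t$ completes the proof of Theorem 2. ∎

**Corollary 4.** *The following hold on every compact convex $K$, with absolute constants.*

*(a) For $\sigma\ge D/T$, the minimax alternating regret of $\sigma$-stable algorithms for linear losses is $\Theta\big(V_{\rm lin}(T)+GD^2/\sigma\big)$.*

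*(b) For $\beta>0$,*

$$
V_{\rm lin}(T)\le V_\beta(T)\le16V_{\rm lin}(T)+7(\beta G^2D^4T)^{1/3}.
$$

*Proof.* Use Theorem 2 with a constant step size $\eta$. The algorithm is $9G\eta$-stable, and by (2) it has $\mathcal{LR}(T,u)\le16V_{\rm lin}(T)+D^2/\eta$. Taking $\eta=\sigma/(9G)$ gives the upper bound in (a).

For the lower bound in (a), repeat in every round the linear loss used to prove (2). Every charge is nonnegative relative to its minimizer. The charge at $x_t$ is at least $GD/4$ whenever $t-1\le D/(4\sigma)$. The total is thus at least $GD^2/(16\sigma)$. The lower bound $V_{\rm lin}(T)$ holds by definition.

For (b), Theorem 1 adds $\frac{81}2\beta G^2\eta^2T$. Choose $\eta=\frac14\big(D^2/(\beta G^2T)\big)^{1/3}$. ∎

The term $V_{\rm lin}$ can dominate. On the cube $[-T^{-1/2},T^{-1/2}]^T$, which has diameter 2, a suitably signed loss on coordinate $t$ in round $t$ forces alternating regret at least $G\sqrt T$.

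## 6 Unified analysis of upper and lower bounds

Theorem 2 uses value functions and fixed points, so it does not give an efficient algorithm. On the ball and the simplex we can use an explicit update instead. For each of these domains we bound the stability and the linearized regret of that update, and apply Theorem 1. For the matching lower bound we find a large cube in a linear image of the domain. Both tools hold in any norm.

**Lemma 5.** *Let $\Phi:\mathbb R^d\to\mathbb R$ be convex and $C^3$. Suppose that for all $b\in\mathbb R^d$ and $\|v\|_*\le G$:*

1. *$\Phi(b)\ge\max_{u\in K}\langle b,u\rangle$;*
2. *$\nabla\Phi(b+v)+\nabla^2\Phi(b)v\in K$;*
3. *$\nabla^3\Phi(b)[v]\preceq\nabla^2\Phi(b)$;*
4. *$\|\nabla^2\Phi(b)v\|\le\tau$.*

*Put $g_0=0$, $\theta_{-1}=\theta_0=0$ and $\theta_t=\theta_{t-1}-g_t$. Then the algorithm*

$$
x_{t+1}=\nabla\Phi(\theta_t)-\nabla^2\Phi(\theta_{t-1})\,g_t\qquad(t\ge0)\tag{6}
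$$

*plays in $K$, is $3\tau$-stable, and has $\mathcal{LR}(T,u)\le2\Phi(0)$ for all $u\in K$.*

*Proof.* Condition 2 gives $x_{t+1}\in K$.

**Stability.** By condition 4, the difference $\nabla\Phi(\theta_t)-\nabla\Phi(\theta_{t-1})$ and each of the two correction terms in $x_{t+1}-x_t$ have norm at most $\tau$.

**Regret.** Consider the symmetric function

$$
U(a,b)=\Phi(a)+\Phi(b)-\langle a-b,\nabla\Phi(a)-\nabla\Phi(b)\rangle .
$$

Its derivatives in $b$ are

$$
\nabla_bU=\nabla\Phi(a)+\nabla^2\Phi(b)(a-b),\qquad\nabla_b^2U=\nabla^3\Phi(b)[a-b]-\nabla^2\Phi(b).
$$

So $x_{t+1}=\nabla_bU(\theta_t,\theta_{t-1})$. By condition 3, $U(a,\cdot)$ is concave on $\{b:\|a-b\|_*\le G\}$. Set $g_{T+1}=0$. Concavity and symmetry give, for $0\le t\le T$,

$$
\langle g_t+g_{t+1},x_{t+1}\rangle=\langle\theta_{t-1}-\theta_{t+1},x_{t+1}\rangle\le U(\theta_t,\theta_{t-1})-U(\theta_{t+1},\theta_t).
$$

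Summing yields $\sum_{t=1}^T\langle g_t,x_t+x_{t+1}\rangle\le2\Phi(0)-2\Phi(\theta_T)$. The comparator contributes $2\langle\theta_T,u\rangle$, which is at most $2\Phi(\theta_T)$ by condition 1. ∎

We now turn to lower bounds. Say that $K$ *carries an $(m,r)$-cube* if there are $a_1,\dots,a_m$ with $\|a_i\|_*\le1$ and the following property. For every $\epsilon\in\{\pm1\}^m$, some $u\in K$ has $\langle a_i,u\rangle=\epsilon_ir$ for all $i$.

Let $\phi$ be the even convex function defined by

$$
\phi(0)=0,\qquad\phi'(s)=\tfrac12\operatorname{sign}(s)\min\{\beta|s|^\nu,G\}.\tag{7}
$$

It satisfies $|\phi'|\le G/2$ and $|\phi'(s)-\phi'(s')|\le\beta|s-s'|^\nu$. Since $\phi'$ is concave on $[0,\infty)$, we also have $\phi(s)\ge s\phi'(s)/2$ there.

**Theorem 6.** *If $K$ carries an $(m,r)$-cube, then against every algorithm there are losses in $\mathcal F(G,\beta,\nu)$ with*

$$
\mathcal{AR}(T)\ge\min\big\{Gmr/4,\ T\phi(r/2)-GD/2\big\}.\tag{8}
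$$

*Consequently,*

$$
V_{\beta,\nu}(T)\ge\tfrac1{32}\min\big\{8Gmr,\ \beta r^{1+\nu}T,\ GrT\big\}.\tag{9}
$$

*Proof.* The adversary plays at most $m$ consecutive blocks, and plays zero if it completes all of them. Suppose block $i$ begins in round $t_0$. Choose $\epsilon_i$ with $\epsilon_i\langle a_i,x_{t_0}\rangle\le0$, and put

$$
s(x)=r-\epsilon_i\langle a_i,x\rangle,\qquad\text{so that }s(x_{t_0})\ge r .
$$

During this block the losses are

$$
f_t(x)=(-1)^{t-t_0}\,\tfrac G2\,s(x)+\phi(s(x)).
$$

They belong to $\mathcal F(G,\beta,\nu)$. The block ends with the first round $t$ such that $t-t_0$ is even and $s(x_{t+1})\ge-r/2$. The adversary can test this condition before it chooses $f_{t+1}$.

By the cube property, one comparator $u\in K$ has $s(u)=0$ in every block. Its total loss is zero. It remains to bound the player's payments.

**Linear terms.** Over rounds $t_0,\dots,t_1$ of a block, these telescope to

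$$
\tfrac G2\big(s(x_{t_0})+(-1)^{t_1-t_0}s(x_{t_1+1})\big).
$$

For a completed block this is at least $Gr/4$. For an unfinished block it is at least $-GD/2$, because $|s(x)|=|\langle a_i,x-u\rangle|\le D$.

**Curved terms.** These are nonnegative. Consider a round $t$ of a block that does not complete it. If $t-t_0$ is even, then $s(x_{t+1})<-r/2$. If $t-t_0$ is odd, then $s(x_t)<-r/2$. Either way, the round contributes at least $\phi(r/2)$.

If all blocks are completed, the player pays at least $Gmr/4$. Otherwise every round belongs to a block. Credit the linear terms of each completed block to its last round. Since $Gr/4\ge\phi(r/2)$, the player pays at least $T\phi(r/2)-GD/2$. This proves (8).

Combining (8) with $V_{\beta,\nu}(T)\ge GD/2$ gives $V_{\beta,\nu}(T)\ge\min\{Gmr/4,\ T\phi(r/2)/2\}$. Finally,

$$
\phi(r/2)\ge\tfrac r4\phi'(r/2)\ge\tfrac1{16}\min\{\beta r^{1+\nu},Gr\},
$$

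which proves (9). ∎

## 7 Examples

### 7.1 The Euclidean ball

**Theorem 7.** *Let $K$ be the Euclidean ball of radius $R$ about the origin in $\mathbb R^d$, and let*

$$
\Lambda=\min\Big\{\sqrt T,\ \max\big\{1,(\beta R^\nu T/G)^{1/(2+\nu)}\big\}\Big\}.
$$

*Then*

$$
\tfrac1{32}GR\min\{\sqrt d,\Lambda\}\le V_{\beta,\nu}(T)\le10\,GR\Lambda .
$$

*The upper bound is attained with one gradient and $O(d)$ arithmetic operations per round.*

For fixed positive $G,R,\beta$, the dimension-free rate is therefore $\Theta(T^{1/(2+\nu)})$. For smooth losses it is $\Theta(T^{1/3})$.

*Proof.* We use (6) with $\Phi(b)=R\sqrt{\lambda^2+\|b\|^2}$ and $\lambda=4G\Lambda\ge4G$. Condition 1 is clear. It suffices to check conditions 2 and 3 for $R=1$. Write $n=b/\Phi(b)$ and

$$
H=\nabla^2\Phi(b)=\frac{I-nn^\top}{\Phi(b)}.
$$

The eigenvalues of $H$ lie in $[\lambda^2/\Phi(b)^3,\ 1/\Phi(b)]$, and $Hb=\lambda^2b/\Phi(b)^3$.

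**Feasibility.** Let $a=b+v$ with $\|v\|\le G$, and let $x=a/\Phi(a)+Hv$. We have $\Phi(a)\le\Phi(b)+G\le\frac54\Phi(b)$ and $\|Hv\|\le G/\Phi(b)$. Also,

$$
\langle a,Hv\rangle=\frac{\lambda^2\langle b,v\rangle}{\Phi(b)^3}+\langle v,Hv\rangle\le\frac{\lambda G+G^2}{\Phi(b)}.
$$

Using $G\le\lambda/4$, we obtain

$$
\Phi(a)^2\|x\|^2\le\|a\|^2+\tfrac52(\lambda G+G^2)+\tfrac{25}{16}G^2\le\|a\|^2+\tfrac{225}{256}\lambda^2\le\Phi(a)^2 .
$$

This is condition 2.

**Concavity.** Differentiating $\langle h,Hh\rangle$ in the direction $v$ gives

$$
\nabla^3\Phi(b)[v,h,h]=-\frac{\langle n,v\rangle\langle h,Hh\rangle+2\langle n,h\rangle\langle v,Hh\rangle}{\Phi(b)}.
$$

The eigenvalue bounds and the Cauchy–Schwarz inequality give

$$
|\langle n,h\rangle|\le\frac{\Phi(b)^{3/2}}\lambda\langle h,Hh\rangle^{1/2},\qquad|\langle v,Hh\rangle|\le\frac G{\Phi(b)^{1/2}}\langle h,Hh\rangle^{1/2}.
$$

Since $\Phi(b)\ge\lambda$, it follows that $\nabla^3\Phi(b)[v,h,h]\le(3G/\lambda)\langle h,Hh\rangle$. This is condition 3.

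**Stability and regret.** For general $R$, condition 4 holds with $\tau=RG/\lambda$. By Lemma 5, the algorithm is $(R/\Lambda)$-stable and has $\mathcal{LR}(T,u)\le8GR\Lambda$. Theorem 1 adds at most

$$
T\min\big\{2GR/\Lambda,\ \beta(R/\Lambda)^{1+\nu}\big\}.
$$

Either $\Lambda=\sqrt T$ or $\Lambda^{2+\nu}\ge\beta R^\nu T/G$. In both cases this term is at most $2GR\Lambda$.

**Lower bound.** If $\Lambda=1$, use (2). Otherwise $\Lambda^2\le T$ and $\Lambda^{2+\nu}\le\beta R^\nu T/G$. Take $m=\lfloor\min\{d,\Lambda^2\}\rfloor$ and $r=R/\sqrt m\ge R/\Lambda$. The first $m$ coordinates show that $K$ carries an $(m,r)$-cube. Each of the three terms in (9) is at least $GR\min\{\sqrt d,\Lambda\}$. ∎

The lower bound already holds for least squares. Take $R=\beta=\nu=1$ and $G=2$. Up to additive constants, the losses in Theorem 6 then equal $\frac14(\langle a,x\rangle-y)^2$ on $K$, with $\|a\|\le1$ and $|y|\le3$. For $m=\lfloor T^{2/3}\rfloor\le d$, inequality (8) gives

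$$
\mathcal{AR}(T)\ge\min\Big\{\frac{\sqrt m}2,\ \frac T{16m}-2\Big\}=\Omega(T^{1/3}).
$$

Thus no bound on higher derivatives can improve the exponent.

For two-player convex games on balls, Theorem 7 gives coarse correlated equilibria at the dimension-free rate $O(T^{-2/3})$. Each loss need only be Lipschitz and smooth in that player's own action.

### 7.2 The simplex

In this subsection $\|\cdot\|$ is the $\ell_1$ norm.

**Theorem 8.** *Let $K$ be the probability simplex in $\mathbb R^d$, and let $G=\beta=1$. If $2\le d\le2^T$, then $V_\beta(T)\le9T^{1/3}\ln^{2/3}d$. If also $T\ge2$ and $d\ge T^4$, then*

$$
V_\beta(T)=\Theta\big(T^{1/3}\ln^{2/3}d\big).
$$

*Proof.* Let $\Phi(b)=\lambda\ln\sum_ie^{b_i/\lambda}$ with $\lambda\ge4G$. Condition 1 is clear. Write $q=\nabla\Phi(b)$ and $\tilde v_i=v_i-\langle q,v\rangle$, and define $\tilde h$ in the same way. Then

$$
(\nabla^2\Phi(b)v)_i=\frac{q_i\tilde v_i}\lambda,\qquad\nabla^3\Phi(b)[v,h,h]=\frac1{\lambda^2}\sum_iq_i\tilde v_i\tilde h_i^2 .
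$$

**Feasibility and concavity.** Since $|\tilde v_i|\le2G\le\lambda/2$, condition 3 holds. The coordinates of the vector in condition 2 sum to one. The $i$-th is at least $q_i(e^{-1/2}-\frac12)\ge0$, so condition 2 holds too.

**Stability and regret.** We have $\sum_iq_i|\tilde v_i|\le(\sum_iq_iv_i^2)^{1/2}\le G$. So condition 4 holds with $\tau=G/\lambda$, and Lemma 5 gives

$$
\mathcal{LR}(T,u)\le2\lambda\ln d .\tag{10}
$$

For $G=\beta=1$, Theorem 1 adds $9T/(2\lambda^2)$. Choosing $\lambda=4(T/\ln d)^{1/3}\ge4$ proves the upper bound.

**Lower bound.** Let $k=\lfloor\frac14\log_2d\rfloor$, so that $1\le k\le T/4$. Let $n\ge2$ be the largest power of two that is at most $(T/k)^{2/3}$.

There is a list of $n^4$ vectors $\xi\in\{\pm1\}^n$ whose coordinates are unbiased and four-wise independent when $\xi$ is drawn uniformly from the list. To obtain it, evaluate all polynomials of degree at most three over the field with $n$ elements, and apply a balanced sign function. For $y\in\mathbb R^n$ we have $\mathbb E\langle\xi,y\rangle^2=\|y\|_2^2$ and $\mathbb E\langle\xi,y\rangle^4\le3\|y\|_2^4$. Hölder's inequality then gives

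$$
\mathbb E|\langle\xi,y\rangle|\ge\frac{\|y\|_2}{\sqrt3}\ge\frac{\|y\|_1}{\sqrt{3n}}.
$$

Put $m=kn$ and $r=1/\sqrt{3n}$. Consider the vectors $(\zeta_1\xi,\dots,\zeta_k\xi)\in\{\pm1\}^m$, where $\zeta\in\{\pm1\}^k$ and $\xi$ is in the list. There are at most $2^kn^4\le d^{1/4}T^{8/3}\le d$ of them. Use them as the columns of an $m\times d$ matrix $A$, repeating columns if necessary. For any $y=(y_1,\dots,y_k)$ with $y_j\in\mathbb R^n$,

$$
\max_{u\in K}\langle y,Au\rangle=\max_\xi\sum_{j=1}^k|\langle\xi,y_j\rangle|\ge\sum_{j=1}^k\mathbb E|\langle\xi,y_j\rangle|\ge r\|y\|_1 .
$$

Comparing support functions shows that $AK\supseteq[-r,r]^m$. The rows of $A$ have $\ell_\infty$ norm one, so $K$ carries an $(m,r)$-cube. Since $\frac12(T/k)^{2/3}<n\le(T/k)^{2/3}$, inequality (9) gives $V_\beta(T)\ge T^{1/3}k^{2/3}/96$. ∎

### 7.3 Polytopes

We return to the Euclidean norm. Applying Theorem 8 to the vertices of a polytope would multiply $T^{1/3}$ by a power of the logarithm of their number. Theorem 2 separates the two costs.

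**Corollary 9.** *If $K$ is the convex hull of $N$ points and $\beta>0$, then*

$$
V_\beta(T)\le128\,GD\ln N+7(\beta G^2D^4T)^{1/3}.
$$

*Proof.* Let $v_1,\dots,v_N$ be the points. Up to a constant, a linear loss $g$ induces the linear loss $(\langle g,v_i-v_1\rangle)_i$ on the simplex. Its entries are at most $GD$ in absolute value. So (10) with $\lambda=4GD$ gives $V_{\rm lin}(T)\le8GD\ln N$. Apply Corollary 4(b). ∎

## 8 Analysis of strongly convex losses

Ordinary regret for strongly convex losses grows like $\log T$, even for isotropic quadratics [1]. We show that under alternation this growth stops once $T$ reaches the condition number. Let $\kappa=\beta/\alpha\ge1$. Let $V^\alpha_\beta(T)$ be the minimax value for the $\alpha$-strongly convex members of $\mathcal F(G,\beta,1)$, a class that we assume is nonempty.

**Theorem 10.** *On every compact convex $K$,*

$$
V_\beta^\alpha(T)\le4V_{\rm lin}(2T)+\frac{G^2}\alpha\big(684+48\ln\min\{\kappa,T\}\big).
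$$

*On a Euclidean ball the first term is at most $32G^2/\alpha$. If the ball has radius $G/(4\alpha)$, $\kappa\ge8$ and $d\ge\min\{\kappa,T\}$, then*

$$
V_\beta^\alpha(T)=\Theta\Big(\frac{G^2}\alpha\big(1+\ln\min\{\kappa,T\}\big)\Big).
$$

*Proof.* Run the algorithm of Theorem 2 on $g_t=\nabla f_t(x_t)$ with $\eta_t=2/(\alpha t)$. Then $\rho_t=6G/(\alpha t)$.

**Stability.** We have $\|x_{t+1}-x_t\|\le4\rho_t=24G/(\alpha t)$. By (1),

$$
\sum_{t=1}^TB_{f_t}(x_{t+1},x_t)\le\frac{G^2}\alpha\sum_{t=1}^T\min\Big\{\frac{48}t,\frac{288\kappa}{t^2}\Big\}\le\frac{G^2}\alpha\big(624+48\ln\min\{\kappa,T\}\big).
$$

Here we split the sum at $\kappa$ and used $\sum_{t>\kappa}t^{-2}\le2/\kappa$.

**Regret.** Since $1/\eta_t-1/\eta_{t-1}=\alpha/2$, Theorem 2 gives

$$
\mathcal{LR}(T,u)\le4V_{\rm lin}(2T)+\alpha\sum_{t=1}^T\|u-x_t\|^2+\alpha\sum_{t=1}^T\rho_{t-1}^2 .
$$

The last term is at most $60G^2/\alpha$. In (3), the terms $-2B_{f_t}(u,x_t)\le-\alpha\|u-x_t\|^2$ cancel the middle term. This proves the upper bound.

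On a ball of radius $R$, the proof of Theorem 7 with $\Lambda=1$ gives $V_{\rm lin}(2T)\le8GR$. Comparing the gradients of a loss at two antipodal points gives $\alpha R\le G$. Hence $4V_{\rm lin}(2T)\le32G^2/\alpha$.

**Lower bound.** Center the ball at the origin, and let $b_1,\dots,b_d$ be the standard basis. Put $m=\min\{\lfloor\kappa/8\rfloor,T\}$ and $r_t=G/(8\alpha t)$. In round $t\le m$, choose a sign $\epsilon_t$ with $\epsilon_t\langle b_t,x_t\rangle\le0$, and play

$$
f_t(x)=\phi\big(\langle b_t,x\rangle-\epsilon_tr_t\big)+\frac\alpha2\|x-c_t\|^2,\qquad c_t=\sum_{s\le t}\epsilon_sr_sb_s .
$$

Here $\phi$ is given by (7) with $\nu=1$. In later rounds play $\frac\alpha2\|x-c_m\|^2$.

Each $c_t$ lies in $K$, because $\sum_ss^{-2}<4$. The gradients have norm at most $G/2+\alpha D=G$. Since $\phi'$ is $(\beta/2)$-Lipschitz and $\alpha\le\beta/2$, the losses are $\beta$-smooth. They are also nonnegative and $\alpha$-strongly convex.

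For $t\le m$ we have $\beta r_t\ge G$, and so

$$
f_t(x_t)\ge\phi(r_t)\ge\frac{Gr_t}4=\frac{G^2}{32\alpha t}.
$$

The comparator $c_m$ pays

$$
2\sum_{t=1}^Tf_t(c_m)=\alpha\sum_{s=1}^m(s-1)r_s^2\le\frac{G^2}{64\alpha}\sum_{s=1}^m\frac1s .
$$

Therefore $\mathcal{AR}(T)\ge\frac{G^2}{64\alpha}\sum_{s\le m}1/s$, which matches the upper bound. ∎

## 9 Conclusion

The dimension-free alternating regret of smooth convex losses on the ball is $\Theta(T^{1/3})$, and least squares is already a hardest case. The exponent balances two costs of taking steps of length $\sigma$. The restriction costs order $1/\sigma$ for linear losses, while curvature costs order $\sigma^2$ per round. The same balance gives tight rates for Hölder gradients, for the simplex, and for strongly convex losses.

Our results have two limits. First, the algorithms in Theorems 7 and 8 are explicit, but those for general domains and for strongly convex losses rest on Theorem 2, which only proves existence. It would be useful to carry out that reduction efficiently. Second, our matching lower bounds need the dimension to be large. We have not determined the exact rate for smooth losses on each individual domain.
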